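# Fork-Join Networks with Heavy Tails and Unequal Buffers: Spreading Dimension and the Memory Needed for Scalability

Claude

*Autonomous unpublished manuscript*

## Abstract

Large parallel computations are commonly modeled by fork-join queueing networks with blocking (FJQN/Bs). For i.i.d. regularly varying service times of index $\alpha>1$, Zeng, Tan and Xia gave a necessary condition and a sufficient condition for the throughput to stay positive as the network grows. They assume equal buffers, bounded degree and bounded level. We keep their service model and drop these three assumptions, treating every connected acyclic network with finite, initially empty buffers.

We bound the least total buffer space that sustains a given throughput, from above and below, by explicit linear programs. For Pareto-type tails the bounds agree up to a factor polylogarithmic in the network size. The programs define a *spreading dimension*. A growing sequence of networks can be made scalable with bounded mean buffer size if this dimension is $<\alpha-1$, and only if it is $\le\alpha-1$. Below the threshold, the best throughput with mean buffer size $B$ falls short of the service rate by order exactly $1/B$, uniformly along the sequence.

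We also prove a threshold for prescribed buffers. In the original setting it replaces the extended metric dimension by the scaling dimension. Complete binary trees, which are not scalable with fixed equal buffers for any $\alpha$, are scalable with bounded mean buffer size whenever $\alpha>2$.

## 1. Introduction

In a distributed computation, one slow task can stall many servers. Its successors run out of input, and its predecessors run out of space for their output. Buffers limit this damage, but memory is costly. How much memory does a large system need in order to keep its throughput, and where should that memory be placed?

Consider a sequence $\mathcal N=\{N_i\}$ of FJQN/Bs of unbounded size. It is *throughput scalable* if the throughputs have a positive limit inferior. Zeng, Tan and Xia [15] study the case in which all buffers have one fixed size and the degrees $D_i$ and minimum levels $L_i^*$ satisfy

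$$\sup_i D_i<\infty,\qquad \sup_i L_i^*<\infty. \tag{1}$$

For regularly varying service times of index $\alpha>1$, they prove scalability when the extended metric dimension satisfies $\dim_{EM}<\alpha-1$. They also show that scalability forces the scaling dimension to satisfy $\dim_S\le\alpha-1$.

Their theorem leaves a gap when the two dimensions differ. It also does not say whether a non-scalable network has too little memory or merely has its memory in the wrong places. We address both questions.

Throughout, networks $N=(V,E)$ are finite, connected and acyclic, with $|V|\ge2$. Arc $e$ has an initially empty buffer of size $b_e\in\{1,2,\dots\}$. We write $|b|=\sum_e b_e$ for the total memory and $\theta(N,b)$ for the throughput. Service times are nonnegative and i.i.d., with mean $\mu$ and a tail $\bar F$ that is regularly varying with index $\alpha>1$. The tail is of *Pareto type* if, in addition, $z^\alpha\bar F(z)$ is bounded away from $0$ and $\infty$ for $z\ge1$.

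Our first result concerns prescribed buffers. Section 4.1 defines a deterministic quantity $\Theta_d(N,b)$ and an associated *buffered dimension* $\dim_B$.

**Theorem 1.** *Let $0<d<\alpha-1<d'$. There are $c,C>0$, independent of $N$ and $b$, such that*

$$c\,\Theta_d(N,b)\le\theta(N,b)\le C\,\Theta_{d'}(N,b).$$

*Hence a sequence with arbitrary buffers is throughput scalable if $\dim_B<\alpha-1$, and only if $\dim_B\le\alpha-1$. For tails of Pareto type,*

$$c\,\Theta_{\alpha-1}(N,b)/\log|V|\le\theta(N,b)\le C\,\Theta_{\alpha-1}(N,b).$$

Our main result concerns the best choice of buffers. For $0<\eta<1/\mu$, put

$$M(N,\eta)=\min\{|b|:\theta(N,b)\ge\eta\}.$$

A *labelling* is a function $l:V\to\mathbb R$ with $l_e:=l(v)-l(u)\ge0$ on every arc $e=(u,v)$. Its *span* is $\|l\|=\sum_e l_e$. Let $dis_l$ be the undirected shortest-path distance with arc lengths $l_e$. For $d>0$, call $l$ *$d$-spreading* if

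$$\sum_{u\in A}dis_l(v,u)\ge|A|^{1+1/d}\qquad\text{for all }v\in V,\ A\subseteq V\setminus\{v\}. \tag{2}$$

Let $\Psi_d(N)$ be the least span of a $d$-spreading labelling. This is the value of a linear program. The *spreading dimension* is

$$\dim_{SP}(\mathcal N)=\inf\Big\{d>0:\ \sup_i\Psi_d(N_i)/|V_i|<\infty\Big\},\qquad \inf\emptyset=\infty.$$

**Theorem 2.** *Let $0<d<\alpha-1<d'$ and $0<\eta<1/\mu$. There are $c,C>0$, independent of $N$, such that*

$$c\,\Psi_{d'}(N)\le M(N,\eta)\le C\,\Psi_d(N).$$

*Hence $\mathcal N$ can be made throughput scalable with total memory $O(|V_i|)$ if $\dim_{SP}(\mathcal N)<\alpha-1$, and only if $\dim_{SP}(\mathcal N)\le\alpha-1$. For tails of Pareto type,*

$$c\,\frac{\Psi_{\alpha-1}(N)}{(\log|V|)^2}\le M(N,\eta)\le C\,\Psi_{\alpha-1}(N)\,(\log|V|)^{\alpha/(\alpha-1)}.$$

Below the threshold we also determine the order of the throughput loss.

**Theorem 3.** *Suppose $\dim_{SP}(\mathcal N)<\alpha-1$. There are $c,C>0$ such that, for all $i$ and all integers $B\ge1$,*

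$$\frac cB\le\frac1\mu-\max_{|b|\le B|E_i|}\theta(N_i,b)\le\frac CB.$$

*If (1) holds and $\dim_S(\mathcal N)<\alpha-1$, these bounds also hold for the equal allocation $b_e\equiv B$.*

Table 1 gives examples. A threshold $\tau$ means scalability for $\alpha>\tau$ and non-scalability for $\alpha<\tau$.

**Table 1.** Scalability conditions, with arc orientations as in Section 5.

| Network | Sufficient in [15] | Threshold, fixed equal buffers | Threshold, memory $O(\lvert V\rvert)$ |
|---|---|---|---|
| $s$-dimensional lattice | $\alpha>s+1$ | $s+1$ | $s+1$ |
| Sierpinski triangle | $\alpha>3$ | $1+\log_23$ | $2$ |
| Complete binary tree | no $\alpha$ | never scalable | $2$ |
| Tandem with a bypass arc | not covered | never scalable | $2$ |

### 1.1 Contribution and Limitation

- We remove Condition (1) and the assumption of equal buffers. Under those assumptions $\dim_B=\dim_S$, so Theorem 1 contains the main theorem of [15] and closes the gap between its two dimensions.
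- We estimate the optimal memory of every finite network. The lower bound applies to all allocations. The upper bound comes from buffers proportional to the solution of a linear program.
- We strengthen positivity of the throughput limit to convergence to the service rate $1/\mu$ as buffers grow, with the optimal order of loss.

The lower bound on memory rests on two constructions. The mean starting times of the network yield a deterministic schedule in which every task has few close predecessors. A soft maximum then turns this one-sided property into bounds on undirected balls.

We do not decide scalability when the relevant dimension equals $\alpha-1$, and we do not claim that the logarithmic powers are optimal. The conjecture $\dim_{EM}\le\lceil\dim_S\rceil$ of [15] is neither used nor settled.

### 1.2 Related Work

The closest work is [15]. Before it, Martin [9] proved scalability of tandem networks when $\int\bar F^{1/2}<\infty$, and Xia, Liu, Towsley and Lelarge [13] gave necessary conditions for general topologies. Zeng, Chaintreau, Towsley and Xia [14] introduced the minimum level and bounded throughput in terms of level, degree, buffer size and speed. They showed that (1) characterizes scalability for light tails and fixed resources. Kelly [7] studied how buffers must grow along a tandem line in which a job has the same service time at every station.

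For last-passage percolation on lattices, Ganguly, Ginsburg and Nam [6] studied critical tails. Baslingker, Spivak and Virág [2, 3] found the exact condition for linear growth of lattice passage times and greedy lattice animals. These results are finer than ours at the critical index on lattices. Our subject is arbitrary topologies and buffer allocations.

Several tools have precedents:

- Constraints of the form (2) are the spreading constraints of Even, Naor, Rao and Schieber [5].
- The spreading dimension is a directed $L^1$ analogue of Lee's conformal growth exponent [8]. Lee also combines separators across scales.
- Periodic schedules are standard for event graphs [1].
- Splitting weights into Bernoulli levels comes from greedy lattice animals [4, 10], and an exponential sum over paths is used in [2].
- Appendix B uses a threshold stopping rule as in prophet inequalities [12]. The soft maximum of Appendix C is related to clustering by exponential shifts [11].

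Section 2 gives the model and Section 3 the motivation. Section 4 develops the two dimensions, and Section 5 treats examples. Section 6 derives the main theorems from estimates proved in the appendices. Section 7 concludes.

## 2. Model and Preliminaries

### 2.1 FJQN/B Model

Each node is a FCFS server with blocking before service. A service takes one job from each incoming buffer and adds one to each outgoing buffer. Let $S_{m,v}$ and $T_{m,v}$ be the service time and completion time of job $m\ge0$ at $v$. Then

$$T_{m,v}=S_{m,v}+\max\Big(\{T_{m,u}:(u,v)\in E\}\cup\{T_{m-1,v}\}\cup\{T_{m-b_{vw},w}:(v,w)\in E\}\Big),$$

where $T_{m,v}=0$ for $m<0$. The throughput is defined by $1/\theta=\lim_m\mathbb ET_{m,v}/m$. Lemma 3 shows that this limit exists and does not depend on $v$.

Regular variation means $\bar F(az)/\bar F(z)\to a^{-\alpha}$ as $z\to\infty$, for each $a>0$. We use these standard consequences, valid for $0<d<\alpha-1<d'$:

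$$\int_0^\infty\bar F(z)^{1/(d+1)}dz<\infty,\qquad \bar F(z)\ge cz^{-d'-1}\quad(z\ge1). \tag{3}$$

All moments of order less than $\alpha$ are finite.

Constants $c,C>0$ may change from line to line. They depend only on the service distribution and on fixed parameters such as $d,d',\eta$. In statements about a sequence they may depend on the sequence, but not on $i$.

### 2.2 Precedence Graph

A *task* is a pair $(m,v)\in\mathbb Z\times V$. We extend the i.i.d. weights $S_{m,v}$ to all tasks. The precedence graph has three types of arcs:

- Type I: $(m,v)\to(m,u)$ for $(u,v)\in E$.
- Type II: $(m,v)\to(m-1,v)$.
- Type III: $(m,u)\to(m-b_{uv},v)$ for $(u,v)\in E$.

Write $y\prec x$ if a nonempty directed path leads from $x$ to $y$. Then $y$ is a *predecessor* of $x$, and $x$ is a *successor* of $y$. This is a strict partial order, invariant under shifts of $m$.

By the recurrence, $T_x$ is the largest weight of a path from $x$ within $\{m\ge0\}$. Since weights are nonnegative, it is also the largest weight of a chain in $\{m\ge0\}$ with top element $x$.

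### 2.3 Topological Concepts

We recall the definitions of [15]. The *degree* of a network is the largest number of arcs at a node. The *minimum level* is the least value of $\max_e l_e$ over integer labellings with every $l_e\ge1$.

The *scaling dimension* $\dim_S(\mathcal N)$ is the supremum of $\limsup_n\log|\bar V_n|/\log\Delta_n$. The supremum runs over sequences of connected subnetworks of $N_{i_n}$, with $i_1<i_2<\cdots$, node sets $\bar V_n$, and undirected diameters $\Delta_n\to\infty$.

About $\dim_{EM}$ we need only that $\dim_S\le\dim_{EM}$ under (1), which is proved in [15].

## 3. Preliminary Analysis

This section is heuristic and is not used in the proofs.

**Binary Tree Network.** Among $r$ consecutive jobs at $n$ nodes, about $nr^{1-\alpha}$ services last longer than $r$. A region of $n$ nodes should therefore be insulated by buffers somewhat larger than $n^{1/(\alpha-1)}$. No fixed size does this in a growing binary tree. However, only a fraction of about $2^{-k}$ of the arcs lie above subtrees of size $2^k$. The mean buffer size needed is thus about $\sum_k2^{k/(\alpha-1)-k}$, which is finite for $\alpha>2$.

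**Networks with Undirected Cycles.** A large buffer on $(u,v)$ keeps $u$ from being blocked. It keeps $v$ from starving only if $u$ can run ahead and fill it. These leads must be consistent around every undirected cycle. This is why the lengths in (2) are increments of one labelling.

## 4. Characterization of Scaling

### 4.1 Buffered Dimension

**Definition 1.** A *schedule* for $(N,b)$ is a labelling $h$ with $h_e\le b_e$ for all $e$. Its *clock* is $t(m,v)=m+h(v)$. For $y\preceq x$, the *gap* between $x$ and $y$ is $t(x)-t(y)$.

Along arcs of Types I, II and III the clock falls by $h_e$, $1$ and $b_e-h_e$, respectively. Hence gaps are nonnegative. Also $\max h-\min h\le|b|$.

**Definition 2.** For $d>0$, let $\Theta_d(N,b)$ be the supremum of the $\kappa>0$ for which some schedule satisfies

$$\#\{y\prec x:\ t(x)-t(y)\le r\}\le(r/\kappa)^{d+1}\qquad\text{for all }x\text{ and all }r>0. \tag{4}$$

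The *buffered dimension* of a sequence $(N_i,b_i)$ is

$$\dim_B=\inf\{d>0:\ \inf_i\Theta_d(N_i,b_i)>0\}.$$

Taking $r=1$ shows that $\Theta_d\le1$. The count in (4) must vanish for $r<\kappa$, so $\Theta_d$ is nondecreasing in $d$.

### 4.2 Spreading Dimension

Each $dis_l(v,u)$ is a minimum of finitely many linear functions of $l$, so (2) is a finite system of linear inequalities. A large multiple of a topological ordering satisfies it. A violated inequality can be found by computing shortest paths and sorting. The ellipsoid method therefore solves the program in polynomial time, after rounding the right sides up to integers at the cost of a factor at most two. Clearly $\Psi_d$ is nonincreasing in $d$.

Call a labelling $g$ *$n$-separating* if every ball $\{u:dis_g(v,u)<1\}$ has at most $n$ nodes.

**Lemma 1.**

*(a) If $l$ is $d$-spreading, then every $l_e\ge1$, and for all $v$ and $r>0$ at most $r^d$ nodes $u\ne v$ have $dis_l(v,u)\le r$.*

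*(b) Suppose that, for all $v$ and $j$, the $j$-th nearest other node to $v$ is at $dis_l$-distance at least $j^{1/d}$. Then $(1+1/d)l$ is $d$-spreading.*

*(c) If $g_k$ is $2^k$-separating for each integer $k\ge0$ with $2^k<|V|$, then*

$$\Psi_d(N)\le C\sum_{2^k<|V|}2^{k/d}\|g_k\|.$$

*Proof.* For (a), apply (2) to a singleton and to the set of nodes in question. Part (b) follows from $\sum_{j\le n}j^{1/d}\ge n^{1+1/d}/(1+1/d)$.

For (c), let $l=\sum_k2^{(k+1)/d}g_k$, so that $dis_l\ge2^{(k+1)/d}dis_{g_k}$ for each $k$. Suppose $2^k\le j<2^{k+1}$ and $j<|V|$. At most $2^k-1<j$ other nodes are at distance less than $2^{(k+1)/d}$ from $v$. Hence (b) applies. ∎

### 4.3 Relationship Between Dimensions

**Lemma 2.** *Every sequence of unbounded size has $\dim_{SP}\ge1$. Under (1), the following also hold.*

*(a) For each $d>\dim_S$, the networks $N_i$ have $d$-spreading labellings with uniformly bounded increments. In particular, $\dim_{SP}\le\dim_S$.*

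*(b) If all buffers have one fixed size $B$, then $\dim_B=\dim_S$.*

*Proof.* By (2) with $A=V\setminus\{v\}$, some distance is at least $(|V|-1)^{1/d}$. No distance exceeds the span. So $\Psi_d(N_i)/|V_i|$ is unbounded for $d<1$.

(a) Let $\nu(r)$ be the largest size of a ball of radius $r$, in ordinary graph distance, in any $N_i$. It is finite because degrees are bounded. We claim that $\nu(r)\le Cr^d$ for $r\ge1$.

Otherwise there are balls with radii $r_n\to\infty$ and more than $r_n^d$ nodes. They induce connected subnetworks of diameter at most $2r_n$. Their sizes tend to infinity. Hence their diameters do too, and a subsequence lies in networks of strictly increasing index. This gives $\dim_S\ge d$, a contradiction.

Put $L=\sup_iL_i^*$ and take labellings with $1\le l_e\le L$. Then $dis_l$ dominates graph distance. By the claim and Lemma 1(b), a fixed multiple of $l$ is $d$-spreading. Its span is $O(|E_i|)=O(|V_i|)$.

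(b) With the same $d$ and $l$, use the schedule $h=l/(2L)$. The clock falls by at least $1/(2L)$ on every arc. So the count in (4) is zero for $r<1/(2L)$, and otherwise it is at most $(r+1)\nu(2Lr)\le Cr^{d+1}$. Thus $\dim_B\le\dim_S$.

Conversely, suppose that for some $d,\kappa>0$ every $N_i$ has a schedule satisfying (4). Take a connected subnetwork with node set $\bar V$ and diameter $\Delta\ge1$, and fix $v\in\bar V$. The clock falls by at most $B$ on each arc. So $(0,v)$ has at least $\Delta$ predecessors at each $w\in\bar V$ within gap $(B+1)\Delta$. Hence $\Delta|\bar V|\le((B+1)\Delta/\kappa)^{d+1}$, which gives $\dim_S\le d$. ∎

Theorem 1 and Lemma 2(b) give the following.

**Corollary 1.** *Under (1) and with fixed equal buffers, $\mathcal N$ is throughput scalable if $\dim_S<\alpha-1$, and only if $\dim_S\le\alpha-1$.*

## 5. Examples

The scaling dimensions of the lattice, the Sierpinski triangle and the binary tree are $s$, $\log_23$ and $\infty$, respectively [15]. We now compute spreading dimensions. By Lemmas 1(c) and 2, we have $\dim_{SP}=1$ whenever there are $n$-separating labellings of span $O(|V|/n)$ for all $n<|V|$.

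**Tree Network.** Consider trees of degree at most $D$, with any orientation. Choose a root. While more than $n$ nodes remain, take a lowest node whose subtree has more than $n$ nodes. One of its child subtrees has between $n/D$ and $n$ nodes; cut that subtree off.

This makes at most $D|V|/n$ cuts and leaves components of size at most $n$. A tree has no undirected cycles, so some labelling has increment $1$ on the cut arcs and $0$ elsewhere. This labelling is $n$-separating. Hence $\dim_{SP}=1$.

**Fractal Network.** Take the Sierpinski triangle of side $2^i$, and give all elementary triangles the same acyclic orientation. Let $\varphi$ be the affine function that vanishes at the source and increases by $1,1,2$ along the arcs of an elementary triangle.

For $0\le j\le i$, the network consists of $3^{i-j}$ translated cells of side $2^j$, which meet only at corners. At the corners of a cell, $\varphi/2^j$ takes consecutive integer values $a,a+1,a+2$. Let $g$ have these values at the corners, and the value $a+1$ at the other nodes of the cell.

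Within a cell the lowest corner is a source and the highest is a sink. So $g$ is a labelling of span $4\cdot3^{i-j}$. No node is the middle corner of two cells. Hence each component of the zero-length arcs lies in one cell and has at most $(3^{j+1}-1)/2$ nodes. Choosing the largest $j\le i$ for which this is at most $n$ gives an $n$-separating labelling of span $O(|V|/n)$. Thus $\dim_{SP}=1$.

**Lattice Network.** Let $V=\{0,\dots,n-1\}^s$, with arcs pointing in the increasing coordinate directions. For an integer $r\ge1$, the labelling $g(v)=\sum_j\lfloor v_j/r\rfloor$ is $r^s$-separating and has span at most $s|V|/r$. By Lemma 1(c), $\Psi_d=O(|V|)$ for $d>s$, and $\Psi_d=O(|V|n^{s/d-1})$ for $d<s$.

For a lower bound, route each ordered pair of nodes by correcting coordinates in order. Each arc is used at most $n^{s+1}$ times. Summing (2) over $v$, with $A=V\setminus\{v\}$, gives

$$n^{s+1}\Psi_d\ge n^s(n^s-1)^{1+1/d}.$$

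Thus $\dim_{SP}=s$. For $\alpha<s+1$, Theorem 2 yields $M(N,\eta)=|V|\,n^{s/(\alpha-1)-1+o(1)}$.

**Tandem Network with a Bypass.** Add an arc from the first node of a tandem line to the last. Labelling by position has span $2(|V|-1)$, and the $j$-th nearest other node is at distance at least $j/2$. By Lemma 1(b), $\dim_{SP}=1$, although (1) fails. With equal buffers of size $B$, Theorem 4(i) below gives $\theta\mu(|V|-1)\le B$, so the sequence is not scalable.

## 6. Proof of Theorems 1–3

We use four estimates, proved in Appendices B–E. Write $\theta=\theta(N,b)$.

**Theorem 4.** *Every $(N,b)$ has a schedule with the following properties.*

*(i) If $y\prec x$, then $t(x)-t(y)\ge\theta\mu$.*

*(ii) For $r>0$, every task has at most $1/\bar F(4r/\theta)$ predecessors within gap $r$. The same bound holds for successors.*

**Theorem 5.** *Let $d,\eta>0$. Suppose $\bar F(z)\ge cz^{-d-1}$ for $z\ge1$, and $\theta\ge\eta$. Then for every integer $k\ge0$ there is a $2^k$-separating labelling $g_k$ with*

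$$\|g_k\|\le C(k+1)2^{-k/d}|b|.$$

**Theorem 6.** *For $d>0$ and $z_0\in(0,\infty]$, put*

$$I=\int_0^{z_0}\bar F(z)^{1/(d+1)}dz,\qquad Q=|V|\int_{z_0}^\infty\bar F(z)\,dz.$$

*The following hold with $C$ depending only on $d$.*

*(a) For every $(N,b)$, we have $1/\theta\le CI/\Theta_d(N,b)+Q$.*

*(b) If $l$ is $d$-spreading, $K\ge1$, and $b_e\ge2Kl_e$ for all $e$, then*

$$1/\theta\le\mu+CK^{-d/(d+1)}I+Q.$$

**Theorem 7.** *Suppose $1\le d<\alpha-1$.*

*(a) There is a constant $K_0\ge2$ such that, under the hypotheses of Theorem 6(b) with $K\ge K_0$, we have $1/\theta\le\mu+C/K$.*

*(b) For every $(N,b)$ and every arc $e$, we have $1/\theta\ge\mu+c/b_e$.*

Two choices of $z_0$ will be used. If $d<\alpha-1$, take $z_0=\infty$. Then $Q=0$, and $I$ is a finite constant by (3). If the tail is of Pareto type and $d=\alpha-1$, take $z_0=(A|V|)^{1/d}$ for a constant $A\ge1$. Then

$$I\le C\log(A|V|),\qquad Q\le C/A. \tag{5}$$

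**Proof of Theorem 1.** The lower bounds on $\theta$ follow from Theorem 6(a), these choices, and $\Theta_d\le1$.

For the upper bounds, use the schedule of Theorem 4. The count in (4) is zero for $r<\theta\mu$. For $r\ge\theta\mu$, (3) and monotonicity of $\bar F$ bound it by $(Cr/\theta)^{d'+1}$. Thus $\Theta_{d'}\ge\theta/C$. For Pareto-type tails, this argument also works with $d'=\alpha-1$.

Each finite network has positive throughput, so scalability is equivalent to $\inf_i\theta(N_i,b_i)>0$. The statement about $\dim_B$ now follows from Definition 2. ∎

**Proof of Theorem 2.** Take an optimal $d$-spreading labelling $l$ and set

$$b_e=\lceil2Kl_e\rceil,\qquad K\ge1. \tag{6}$$

Since $l_e\ge1$, we have $|b|\le3K\Psi_d(N)$. If $d<\alpha-1$, Theorem 6(b) gives $1/\theta\le1/\eta$ for a large constant $K$. For Pareto-type tails and $d=\alpha-1$, first choose $A$ in (5) so that $Q\le(1/\eta-\mu)/2$. Then $K=C(\log|V|)^{1+1/d}$ suffices. This proves both upper bounds.

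Now suppose $\theta(N,b)\ge\eta$, and choose $d_0\in(\alpha-1,d')$. By (3), Theorem 5 and Lemma 1(c),

$$\Psi_{d'}(N)\le C|b|\sum_{2^k<|V|}(k+1)\,2^{k/d'-k/d_0}\le C|b|.$$

For Pareto-type tails we may instead take $d_0=d'=\alpha-1$. The sum is then $O((\log|V|)^2)$. This proves both lower bounds.

If $\dim_{SP}<\alpha-1$, the upper bound gives $M(N_i,\eta)=O(|V_i|)$. Conversely, scalability with memory $O(|V_i|)$ gives $M(N_i,\eta)=O(|V_i|)$ for some $\eta>0$. Then $\Psi_{d'}(N_i)=O(|V_i|)$ for every $d'>\alpha-1$, so $\dim_{SP}\le\alpha-1$. ∎

**Proof of Theorem 3.** Fix $d\in(\dim_{SP},\alpha-1)$. By Lemma 2, $d>1$. Any allocation with $|b|\le B|E_i|$ has an arc with $b_e\le B$. So Theorem 7(b) gives the lower bound on the loss.

Choose $A$ with $\Psi_d(N_i)\le A|E_i|$ for all $i$, and use (6) with $K=B/(3A)$. If $K\ge K_0$, this allocation meets the budget, and Theorem 7(a) gives loss at most $C/B$. For smaller $B$ the bound is trivial, because the loss is at most $1/\mu$.

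For equal buffers, take $d\in(\dim_S,\alpha-1)$. Lemma 2(a) provides $d$-spreading labellings with $l_e\le A$ for some constant $A$. Apply the same argument with $K=B/(2A)$. ∎

## 7. Conclusion

For i.i.d. regularly varying service times, and away from the critical index, the spreading dimension decides whether memory proportional to network size can sustain throughput. Under (1) it never exceeds the scaling dimension, and it can equal one when the scaling dimension is infinite. Moving memory lowers the threshold for binary trees and for the Sierpinski triangle, but not for lattices.

Two questions remain. One is the optimal allocation at $\dim_{SP}=\alpha-1$. The other is whether $M(N,\eta)$ has an efficiently computable constant-factor approximation for Pareto-type tails.

## Appendix A. Preliminaries on the Precedence Graph

Let $U_n$ be the largest weight of a chain in $\{0,\dots,n-1\}\times V$.

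**Lemma 3.** *The limit defining $1/\theta$ exists and equals $\lim_n\mathbb EU_n/n\in[\mu,|V|\mu]$. For fixed $(N,b)$, the difference $\mathbb ET_{m,v}-m/\theta$ is bounded over $m\ge0$.*

*Proof.* The sequence $\mathbb EU_n$ is subadditive and lies between $n\mu$ and $n|V|\mu$. So $\gamma=\lim_n\mathbb EU_n/n$ exists, and $\mathbb EU_n\ge\gamma n$.

Following a simple undirected path in $N$ shows that $(m',w)\prec(m,v)$ whenever $m'<m-|b|$. Therefore chains in blocks of $n$ jobs, separated by $|b|$ unused jobs, can be concatenated. This gives $\mathbb EU_{j(n+|b|)}\ge j\,\mathbb EU_n$ for all $j$, and hence $\mathbb EU_n\le\gamma(n+|b|)$.

Finally, $U_{m-|b|}\le T_{m,v}\le U_{m+1}$ for $m>|b|$. ∎

**Lemma 4.** *Let $X$ be a finite set and $x_0\in X$. Let $\omega:X\times X\to[0,\infty]$ satisfy the triangle inequality, and suppose $\sum_{y\ne x}e^{-\omega(x,y)}\le Z$ for all $x$, where $0<Z<\infty$. Mark the points of $X$ independently with probability $p>0$.*

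*There is a random variable $G\ge0$, with $\mathbb EG$ bounded in terms of $pZ$ alone, such that every sequence $x_0,x_1,\dots,x_k$ of distinct points satisfies*

$$\#\{j\ge1:x_j\text{ is marked}\}\le(1+pZ)\Big(G+\sum_{j=1}^k\omega(x_{j-1},x_j)\Big).$$

*Proof.* Put $a=1/(1+pZ)$. Call the sum above the *cost* of the sequence, and let $n$ be the count on the left. Let $G$ be the maximum of $an-\text{cost}$ over all sequences, including the one with $k=0$. It remains to bound $\mathbb EG$.

Expand $e^{an}=\sum_A(e^a-1)^{|A|}$ over subsets $A$ of the $n$ marked points. Each subset gives a subsequence starting at $x_0$, whose cost is no larger. Hence

$$e^G\le\sum_{k\ge0}(e^a-1)^k\sum_{x_1,\dots,x_k}\ \prod_{j=1}^k\mathbf 1\{x_j\text{ is marked}\}\,e^{-\omega(x_{j-1},x_j)},$$

where the inner sum is over distinct points of $X\setminus\{x_0\}$. Thus $\mathbb Ee^G\le\sum_k((e^a-1)pZ)^k$. This series converges because $e^a-1<a/(1-a)=1/(pZ)$. Jensen's inequality finishes the proof. ∎

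## Appendix B. Proof of Theorem 4

*Part a: an inequality for mean starting times.* For a task $x$ with nonnegative job index, let $A_x=T_x-S_x$. This variable depends only on the weights of predecessors of $x$. If $y\prec x$ also has nonnegative index, then $A_x\ge A_y+S_y$, so

$$\mathbb EA_x\ge\mathbb EA_y+\mu. \tag{7}$$

Take distinct predecessors $y_1,\dots,y_n$ of $x$ with nonnegative indices. Order them so that $y_i\prec y_j$ implies $i>j$. Fix $z>0$. Let $J$ be the first index with $S_{y_J}>z$, and put $J=n$ if there is none.

The event $\{J=j\}$ depends only on the weights of $y_1,\dots,y_j$. None of these tasks is a predecessor of $y_j$, so the event is independent of $A_{y_j}$. Taking expectations in $A_x\ge A_{y_J}+S_{y_J}$ gives

$$\mathbb EA_x\ge\min_j\mathbb EA_{y_j}+z\big(1-(1-\bar F(z))^n\big). \tag{8}$$

*Part b: constructing a schedule.* By Lemma 3,

$$h^+(v)=\liminf_{m\to\infty}\big(\theta\,\mathbb EA_{m,v}-m\big)$$

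is finite. Put $t^+(m,v)=m+h^+(v)=\liminf_k(\theta\,\mathbb EA_{m+k,v}-k)$.

Shift all tasks in (7) and (8) forward by $k$ jobs, multiply by $\theta$, subtract $k$, and take the limit inferior. This operation commutes with a finite minimum. For arbitrary tasks $y\prec x$ and distinct $y_1,\dots,y_n\prec x$, we obtain

$$t^+(x)\ge t^+(y)+\theta\mu,\qquad t^+(x)\ge\min_jt^+(y_j)+\theta z\big(1-(1-\bar F(z))^n\big).$$

The first inequality, applied to arcs of Types I and III, shows that $h^+$ is a schedule. If $n\bar F(z)\ge1$, the last bracket is at least $1-e^{-1}>1/2$. So every task has fewer than $1/\bar F(z)$ predecessors within $t^+$-gap $\theta z/2$.

*Part c: successors.* Reverse every arc of $N$ and keep its buffer size. The map $(m,v)\mapsto(-m,v)$ identifies the new precedence order with the reverse of the old one. Thus $U_n$ has the same law in both networks, and by Lemma 3 their throughputs agree.

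Apply Part b to the reversed network and negate the resulting schedule. This gives a schedule $h^-$ for $(N,b)$ that satisfies (i). Under it, every task has fewer than $1/\bar F(z)$ successors within gap $\theta z/2$.

Let $h=(h^++h^-)/2$. This is a schedule satisfying (i). Since gaps are nonnegative, a gap of at most $r$ under $h$ is at most $2r$ under each of $h^+$ and $h^-$. Taking $z=4r/\theta$ proves (ii). ∎

## Appendix C. Proof of Theorem 5

*Part a: directed balls.* Let $h$ be the schedule of Theorem 4. Define

$$q(v,w)=\min\{k\ge0:(-k,w)\preceq(0,v)\},\qquad \delta(v,w)=h(v)-h(w)+q(v,w)\ge0.$$

Suppose $v\ne w$ and $\delta(v,w)\le r$, where $r\ge1$. Using Type II arcs, $(0,v)$ has at least $r$ predecessors at $w$ within gap $2r$. By shift invariance, $(0,w)$ has at least $r$ successors at $v$ within gap $2r$.

Theorem 4(ii) bounds the total number of predecessors, or of successors, within gap $2r$ by $1/\bar F(8r/\eta)\le Cr^{d+1}$. Hence, for all $v$ and $r\ge1$,

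$$\#\{w:\delta(v,w)\le r\}\le C_1r^d,\qquad \#\{w:\delta(w,v)\le r\}\le C_1r^d. \tag{9}$$

*Part b: a soft maximum.* Fix $R\ge2$ and put

$$g(v)=\log\sum_we^{(h(w)-q(v,w))/R},\qquad \pi_v(w)=e^{(h(w)-q(v,w))/R-g(v)}.$$

Each $\pi_v$ is a probability distribution on $V$.

For an arc $e=(u,v)$ we have $(-b_e,v)\prec(0,u)\prec(0,v)$. Therefore

$$q(v,w)\le q(u,w)\le q(v,w)+b_e\qquad\text{for all }w.$$

It follows that $0\le g_e\le b_e/R$. So $g$ is a labelling with $\|g\|\le|b|/R$.

The first inequality for $q$ also gives $\pi_v\ge e^{-g_e}\pi_u$ pointwise. Hence the total variation distance between $\pi_u$ and $\pi_v$ is at most $1-e^{-g_e}\le g_e$. Summing along undirected paths, we get

$$|\pi_u(A)-\pi_v(A)|\le dis_g(u,v)\qquad\text{for all }u,v\in V,\ A\subseteq V. \tag{10}$$

*Part c: undirected balls.* The term $w=u$ shows that $g(u)\ge h(u)/R$. So $\pi_u(w)\le e^{-\delta(u,w)/R}$. Let $\rho=C_2R\log R$ and $B_u=\{w:\delta(u,w)\le\rho\}$. By the first bound in (9),

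$$\pi_u(V\setminus B_u)\le e^{-\rho/(2R)}\sum_we^{-\delta(u,w)/(2R)}\le CR^{d-C_2/2}.$$

Choose the constant $C_2\ge1$ so that this is at most $1/4$ for all $R\ge2$.

Fix $v$. If $dis_g(u,v)<1/2$, then (10) gives $\pi_v(B_u)\ge1/4$. On the other hand, the second bound in (9) gives

$$\sum_u\pi_v(B_u)=\sum_w\pi_v(w)\,\#\{u:\delta(u,w)\le\rho\}\le C_1\rho^d.$$

So there are at most $4C_1\rho^d$ such nodes $u$. We conclude that $2g$ is $C_3(R\log R)^d$-separating and has span at most $2|b|/R$.

Take $R=c\,2^{k/d}/(k+1)$ with $c$ small. For all $k$ beyond a constant $k_0$, we have $R\ge2$ and $C_3(R\log R)^d\le2^k$. Then $g_k=2g$ has the required properties.

For $k\le k_0$, take $g_k=h/(\eta\mu)$. By Theorem 4(i) its increments are at least one, so it is $1$-separating. Its span is at most $|b|/(\eta\mu)$. ∎

## Appendix D. Proof of Theorem 6

Fix a schedule, and for $\lambda>0$ put

$$Z(\lambda)=\sup_x\sum_{y\prec x}e^{-\lambda(t(x)-t(y))}.$$

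Let $U_n^z$ be the largest number of tasks with weight above $z$ on a chain in $\{0,\dots,n-1\}\times V$. Then

$$U_n\le\int_0^\infty U_n^z\,dz,\qquad \mathbb EU_n^z\le n|V|\bar F(z).$$

Apply Lemma 4 to these tasks together with $x_0=(n+|b|,v)$, which is a successor of all of them. Mark a task if its weight exceeds $z$. Set $\omega(x,y)=\lambda(t(x)-t(y))$ if $y\preceq x$, and $\omega(x,y)=\infty$ otherwise.

Every chain, listed downward from $x_0$, has cost at most $\lambda(n+2|b|)$. Therefore

$$\limsup_n\mathbb EU_n^z/n\le\lambda\big(1+\bar F(z)Z(\lambda)\big).$$

Lemma 3 and the reverse Fatou lemma, with dominating function $|V|\bar F$, give

$$\frac1\theta\le\int_0^{z_0}\inf_{\lambda>0}\lambda\big(1+\bar F(z)Z(\lambda)\big)\,dz+Q. \tag{11}$$

We also use an elementary fact. If, for each $r>0$, at most $Ar^\beta$ of the numbers $r_j\ge0$ are $\le r$, then

$$\sum_je^{-\lambda r_j}=\int_0^\infty\lambda e^{-\lambda r}\,\#\{j:r_j\le r\}\,dr\le A\,\Gamma(\beta+1)\lambda^{-\beta}. \tag{12}$$

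Write $p=\bar F(z)$.

(a) If (4) holds, then (12) gives $Z(\lambda)\le C(\lambda\kappa)^{-d-1}$. Choose $\lambda=p^{1/(d+1)}/\kappa$ in (11), and let $\kappa\uparrow\Theta_d$.

(b) Use the schedule $h=Kl$. On an arc of Type I or III across $e$, the clock falls by at least $Kl_e$. So a predecessor at $w$ of a task at $v$ has gap at least $K\,dis_l(v,w)$. The gaps of the predecessors at a single node are spaced one apart, and $\sum_{j\ge1}e^{-\lambda j}\le1/\lambda$. By Lemma 1(a) and (12), for $\lambda\le1$,

$$Z(\lambda)\le\frac1\lambda+\Big(1+\frac1\lambda\Big)\max_v\sum_{w\ne v}e^{-\lambda K\,dis_l(v,w)}\le\frac{1+C(\lambda K)^{-d}}\lambda.$$

Take $\lambda=(pK^{-d})^{1/(d+1)}\le1$. The integrand in (11) is then at most $p+CK^{-d/(d+1)}p^{1/(d+1)}$. Since $\int_0^\infty\bar F=\mu$, the result follows. ∎

## Appendix E. Proof of Theorem 7

We first prove (a). Fix $\beta\in(d+1,\alpha)$, so that $\beta>2$. Use the schedule $h=Kl$, and put

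$$a=\mu K/4,\qquad n=\lfloor\varepsilon K^2\rfloor.$$

Here $\varepsilon>0$ is a small constant chosen below, and $K_0\ge2$ is large enough that $n\ge1$. The *cell* $(j,v)$ consists of the $n$ tasks at $v$ whose clock lies in $[jn,(j+1)n)$.

*Step 1: the gain within a cell.* Let $\xi_1,\dots,\xi_n$ be the centered weights $S-\mu$ of a cell, and write $\xi(P)=\sum_{i\in P}\xi_i$. Let $W$ be the maximum of $\xi(P)$ over intervals $P$, including the empty one. Let $Y$ be the positive part of

$$\max\Big\{\sum_{i=1}^k\xi(P_i)-a(k-1):\ k\ge1,\ P_1,\dots,P_k\text{ disjoint nonempty intervals}\Big\}.$$

The variables $Y$ of different cells are i.i.d. We claim that, for small $\varepsilon$,

$$\|Y\|_\beta\le C\sqrt\varepsilon\,K, \tag{13}$$

where $\|\cdot\|_\beta$ is the $L^\beta$ norm and $C$ does not depend on $\varepsilon$.

The inequalities of Doob and of Marcinkiewicz–Zygmund give $\|W\|_\beta\le C\sqrt n$. By Markov's inequality, $\mathbb P(W>a)\le2^{-\beta}$ when $\varepsilon$ is small.

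Extend $(\xi_i)$ to an infinite i.i.d. sequence and put $\tau_0=0$. Let $\tau_j$ be the first index $k$ for which some interval in $(\tau_{j-1},k]$ has sum above $a$. Let $O_j$ be the largest interval sum in $(\tau_{j-1},\tau_j]$.

Cut an interval $P$ after each $\tau_j$ that it contains. A piece ending at $\tau_j$ has sum at most $O_j$, and the one remaining piece, if any, has sum at most $a$. Thus $\xi(P)\le a+\sum_{\tau_j\in P}O_j$, and hence $Y\le a+\sum_{\tau_j\le n}O_j$. If $W\le a$, the definition gives $Y\le W$ directly. So in all cases

$$Y\le W+\sum_{j\ge1}O_j\mathbf 1\{\tau_j\le n\}.$$

On $\{\tau_{j-1}\le n\}$, the $n$ variables following $\tau_{j-1}$ define a copy of $W$ that is independent of the past. If $\tau_j\le n$, this copy is at least $O_j>a$. By induction, $\mathbb P(\tau_j\le n)\le2^{-\beta j}$, and

$$\|O_j\mathbf 1\{\tau_j\le n\}\|_\beta\le2^{-(j-1)}\|W\|_\beta.$$

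Summing gives $\|Y\|_\beta\le3\|W\|_\beta$, which proves (13).

*Step 2: the cost of changing nodes.* Take a path from $(m,v)$ through tasks with nonnegative index. Call its arcs of Types I and III *jumps*. Let $k$ be their number, and let $\ell\ge k$ be the sum of their lengths $l_e$.

Along the whole path the clock falls by at most $m+|b|$, and along the jumps it falls by at least $K\ell$. So the path has at most $m+|b|+1-(K-1)\ell$ tasks.

The clock never rises, so a Type II arc that leaves a cell enters one not visited before. Every return to a cell is therefore a jump. The stays in a given cell are disjoint intervals. Hence the total centered weight of the path is at most $ak+\sum Y$, where the sum is over the distinct cells visited. Since $\mu(K-1)\ge2a$,

$$\text{weight of the path}\le\mu(m+|b|+1)-a\ell+\sum Y. \tag{14}$$

*Step 3: summing over cells.* Give the cells the metric

$$\rho\big((j,u),(j',w)\big)=|j-j'|+dis_l(u,w).$$

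By Lemma 1(a), distinct cells are at distance at least one, and at most $6r^{d+1}$ other cells lie within distance $r$ of a given cell. By (12), the sum of $e^{-\lambda\rho}$ over the other cells is at most $C\lambda^{-d-1}$.

List the cells of a path in order of first visit. By the triangle inequality, the distances between consecutive cells sum to at most

$$\Lambda=\ell+(m+|b|)/n+1.$$

For $z>0$, mark a cell if $Y>z$, and let $p(z)=\mathbb P(Y>z)$. Apply Lemma 4 with $\omega=p(z)^{1/(d+1)}\rho$ to the cells that meet $\{0,\dots,m\}\times V$, starting from the cell of $(m,v)$. We may take $pZ$ to be a constant depending only on $d$. Put $C_4=1+pZ$ and

$$H_m(z)=\max_{\text{paths}}\Big(\#\{\text{marked cells visited}\}-C_4\,p(z)^{1/(d+1)}\Lambda\Big)^+.$$

Lemma 4 gives $H_m(z)\le1+C_4G$, so $\mathbb EH_m(z)\le C$. Counting all marked cells gives $\mathbb EH_m(z)\le(m+1)|V|\,p(z)$. By dominated convergence, with the network fixed,

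$$\int_0^\infty\mathbb EH_m(z)\,dz=o(m).$$

We have $p(z)\le\min\{1,(\|Y\|_\beta/z)^\beta\}$ and $\beta>d+1$. By (13), we can therefore fix $\varepsilon$ so small that

$$C_4\int_0^\infty p(z)^{1/(d+1)}dz\le C\|Y\|_\beta\le a.$$

Integrating over $z$ now shows that every path satisfies $\sum Y\le a\Lambda+\int_0^\infty H_m(z)\,dz$. When this is substituted in (14), the terms in $\ell$ cancel. Thus $\mathbb ET_{m,v}\le(\mu+a/n)m+o(m)$. Since $a/n\le C/K$, this proves (a).

For (b), let $e=(u,v)$. Take blocks of $j$ jobs separated by $b_e$ unused jobs. In each block, select all tasks at whichever of $u$ and $v$ has the larger total weight. The selected tasks form a chain.

Let $\Sigma_u$ and $\Sigma_v$ be the two totals in a block. The service variance is finite and positive, so the central limit theorem gives $\frac12\mathbb E|\Sigma_u-\Sigma_v|\ge c_1\sqrt j$ for all $j\ge1$, with some $c_1>0$. By Lemma 3,

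$$\frac{j+b_e}\theta\ge\mathbb E\max\{\Sigma_u,\Sigma_v\}\ge\mu j+c_1\sqrt j.$$

Taking $j=\lceil(2\mu b_e/c_1)^2\rceil$ yields

$$\frac1\theta-\mu\ge\frac{\mu b_e}{j+b_e}\ge\frac c{b_e}.\qquad∎$$
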